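# LEARNING LINEAR TRANSFORMATIONS WITH HALF THE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much independence is needed to learn a linear transformation. Suppose we see samples of $y=Ax+b$, where $A$ is an unknown nonsingular $n\times n$ matrix and each coordinate of $x$ differs from a normal variable in one of its first $m$ moments. Frieze, Jerrum and Kannan showed that 4-way independence of the coordinates is enough when the fourth moments differ. The natural extension of their argument needs $m$-way independence. We show that the exact requirement is $(\lfloor m/2\rfloor+2)$-way independence.

We first show that repeated application of the Laplacian removes every term of the $m$th cumulant that this much independence fails to control. For each fixed $m$, this gives a polynomial time algorithm.

The harder part is to prove that no less will do. With one degree of independence fewer, we construct a non-normal $x$ whose distribution is unchanged by a Hadamard matrix. The construction rests on the MacWilliams identity for binary codes.

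Finally, we show that at the threshold, for variables with enough bounded moments, the number of samples needed is $n^{m/2+O(1)}$.

**1. Introduction** Learning $A$ from samples of $Ax+b$ is the basic problem of independent component analysis. If the $x_i$ are independent and at most one is normal, the columns of $A$ are determined up to order and scale (Comon [3]). Frieze, Jerrum and Kannan [5] gave a polynomial time algorithm which needs only 4-way independence. It leaves out the "exceptional" variables, those with the fourth moment of a normal. For these they announced a perturbation method and deferred the details.

We ask which exceptional variables can in fact be learned under 4-way independence, and more generally under $k$-way independence.

For fully independent variables, higher moments were brought in by Vempala and Xiao [14] and by Goyal, Vempala and Xiao [7]. Mesters and Zwiernik [9] showed that a diagonal cumulant tensor of any order $m\ge3$, with at most one zero on its diagonal, determines $A$. The tensor is diagonal under $m$-way independence. Ribot, Seigal and Zwiernik [13] showed that a condition weaker than pairwise independence suffices for *generic* cumulant tensors. Genericity is a real restriction: at order four it excludes identically distributed coordinates.

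Here we give the exact answer without any genericity assumption. Under $k$-way independence, a difference from the normal in any moment up to the $(2k-3)$rd is enough, and a difference in a later moment need not be. Thus 4-way independence handles exceptional variables with a non-normal third or fifth moment, and no method can extend this to the sixth.

The negative result also limits a remark in [7, Section 1.1], that $d$-wise independence suffices for an algorithm using $d$th derivatives. This cannot hold in general once the first nonzero higher cumulant has order above $2d-3$. Their theorems for independent variables are unaffected.

The next section recalls what we need about cumulants. Section 3 gives the results and the algorithm, and Sections 4 to 6 give the proofs. Four technical lemmas are proved in the Appendix.

**2. Using Higher Moment Information** Let $\kappa_j(X)$ denote the $j$th cumulant of $X$. If $X$ has mean 0 and variance 1, its *order* is the least $j\ge3$ with $\kappa_j(X)\ne0$. This is also the first $j$ for which $E(X^j)$ differs from the standard normal moment.

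For a random vector $z$, put
$$K_j^z(u)=\kappa_j(u^Tz).$$
This is a form of degree $j$ in $u$. Its coefficients are fixed polynomials in the moments of $z$ of degree at most $j$.

We say that $x$ is *$k$-way independent* if any $k$ of its coordinates are mutually independent. Let $\mathcal I_d$ be the ideal spanned by the monomials involving at least $d$ different variables.

**Lemma 1** *If $x$ is $k$-way independent with finite $j$th moments, then*
$$K_j^x(t)-\sum_i\kappa_j(x_i)t_i^j\in\mathcal I_{k+1}.$$

**Proof** Cumulants add over independent summands, so the difference vanishes whenever $t$ has at most $k$ nonzero entries. □

**3. Main Results** Fix $m\ge3$ and $k\ge2$. Implied constants may depend on them, except in exponents. We observe independent samples of $y=Ax+b$ in $\mathbf R^n$, $n\geq 2$, under the following assumptions.

**Assumption 1** $E(x_i)=0$, $E(x_i^2)=1$ and $E(x_i^{2m})\le L$ for all $i$.

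**Assumption 2** $\max_{3\le j\le m}|\kappa_j(x_i)|\ge\Delta$ for all $i$, where $0<\Delta\le1$.

**Assumption 3** $x$ is $k$-way independent.

The sample mean estimates $b$, so the problem is to find $A$. For $0<\varepsilon<1$, call $\hat A$ *$\varepsilon$-accurate* if, for some signed permutation matrix $P$, every column of $\hat A^{-1}A-P$ has length at most $\varepsilon$. Put
$$k(m)=\lfloor m/2\rfloor+2,$$
so that $k\ge k(m)$ exactly when $m\le2k-3$.

**Theorem 1** *If $k\ge k(m)$, the algorithm* TRACE *below finds an $\varepsilon$-accurate $\hat A$ with probability at least $9/10$. It uses $O((nL)^{O(m)}(\varepsilon\Delta)^{-2})$ samples and time polynomial in this number.*

The algorithm comes from the next lemma. For $j\ge3$, write $j=d+2r$ with $d\in\{3,4\}$, and let $\nabla^{2r}$ be the $r$th power of the Laplacian.

**Lemma 2** *Let $x$ be $k$-way independent with finite $j$th moments, where $3\le j\le2k-3$. Let $z=Rx$, where $R$ is orthogonal with columns $R_i$. Then*
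$$\nabla^{2r}K_j^z(u)=\frac{j!}{d!}\sum_i\kappa_j(x_i)(R_i^Tu)^d.$$

**Proof** The Laplacian commutes with orthogonal maps, so take $R=I$. By Lemma 1 it suffices to show that $\nabla^{2r}$ kills every monomial of degree $j$ in $\mathcal I_{k+1}$. If such a monomial has $o$ odd exponents, then $j\ge2(k+1)-o$, and so $o\ge5$. The Laplacian preserves the parity of each exponent. A surviving term would therefore have degree at least 5, whereas $d\le4$. □

For even $j$, the right side has the same shape as the quartic optimized in [5]. To treat all orders together, we use the matrices
$$M_j(u)=\frac{(d-2)!}{j!}\operatorname{Hess}(\nabla^{2r}K_j^z)(u)=\sum_i\kappa_j(x_i)(R_i^Tu)^{d-2}R_iR_i^T.\tag{1}$$

**TRACE**

**Step 0** Draw $N$ samples of $y$. Let $\bar y$ be their mean and $B$ the positive square root of their covariance matrix. Replace each sample by $z=B^{-1}(y-\bar y)$.

**Step 1** Choose a standard normal $u\in\mathbf R^n$. For $3\le j\le m$, compute $\hat M_j(u)$ from the middle expression in (1), using the empirical distribution of $z$.

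**Step 2** Choose $\theta_3,\dots,\theta_m$ independently and uniformly from $[-1,1]$. Find an orthogonal matrix $U$ of eigenvectors of $\sum_j\theta_j\hat M_j(u)$. Output $\hat A=BU$.

**Remark 1:** Step 0 is as in [5], and diagonalizing a Hessian at a random point is as in [7, 8]. Traces of moment and cumulant tensors appear in [2, 9]. What Lemma 2 adds is that traces remove the terms left free by limited independence.

**Remark 2:** Theorem 1 needs only a weak form of Assumption 3, in the spirit of [5]: expectations of monomials of degree at most $m$ in at most $k$ variables must factor. It also allows one $i$ to violate Assumption 2.

**Variables that stay exceptional**

For $n=4^\ell$, let
$$H=\left(\tfrac12\mathbf 1\mathbf 1^T-I_4\right)^{\otimes\ell}.$$
This matrix is symmetric and orthogonal, has entries $\pm n^{-1/2}$, and fixes the all-ones vector.

If $\varepsilon<1/2$, no matrix is $\varepsilon$-accurate for both $A=I$ and $A=H$. Otherwise some signed permutations $P,P'$ would satisfy $\|PH-P'\|_F\le2\varepsilon\sqrt n$, although every column of $PH-P'$ has length at least 1.

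**Theorem 2** *Let $k\ge2$ and $n=4^\ell>k^{4k+2}$. There is an $\eta>0$ with the following property. Let $\mu$ be any law with mean 0 and variance 1 such that*

*(a) its density relative to the standard normal lies between $1-\eta$ and $1+\eta$;*

*(b) $\kappa_j(\mu)=0$ for $3\le j\le2k-3$.*

*Then there is a $k$-way independent $x\in\mathbf R^n$, with all coordinates of law $\mu$, such that $Hx$ and $x$ have the same distribution.*

To obtain such a law of order exactly $m$, add to the normal density a small multiple of the degree $m$ Legendre polynomial, restricted to $[-1,1]$. It satisfies (b) for $k=k(m)-1$. So **$k(m)$ is the exact threshold for every $m\ge3$**: below it, even the whole distribution of $y$ need not determine $A$. Appending independent coordinates extends this to all larger dimensions.

**Remark 3:** For the cube, where $m=4$, there is a small example. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent and uniform on the eight vectors in $\{\pm1\}^4$ with product 1. This set is preserved by $H$. Then $x=\sum_l2^{-l}\xi^{(l)}$ is 3-way independent, has coordinates uniform on $[-1,1]$, and has the same law as $Hx$.

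**Remark 4:** The case $k=2$ conflicts with the order three criterion stated in [13, Theorem 4.1], under which nonzero third cumulants would suffice. It does not conflict with their generic theorem. Here is a direct check. Give each point of $\mathbf Z_7$ mass $1/9$, and an eighth point mass $2/9$. The seven translates of $\{1,2,4\}$ are pairwise independent events of probability $1/3$, and so are those of $\{3,5,6\}$. Their standardized indicators are skewed, and form two different orthonormal bases of the functions of mean zero.

**The number of samples**

In the next theorem, Assumption 1 is strengthened to $E|x_i|^{m^2}\le L$, and $L,\Delta,\varepsilon$ are fixed. Running time is unrestricted.

**Theorem 3** *(a) Let $2\le k\le m-3$. There is a law $\nu$ of order $m$, with finite $m^2$th moment, such that the following holds for large $n=4^\ell$. A learner that is $1/3$-accurate with probability $2/3$, for all $A$ and all $k$-way independent $x$ with coordinates of law $\nu$, needs $\Omega(n^{m-k-2})$ samples.*

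*(b) If $m\ge4$ and $k\ge k(m)$, then for large $n$, $\lceil n^{m/2+3}\rceil$ samples suffice to be $\varepsilon$-accurate with probability $9/10$.*

At $k=k(m)$, the optimal exponent therefore lies between $m/2-4$ and $m/2+3$, once $L$ and $1/\Delta$ are large enough to admit $\nu$. (For $m\le8$ the lower bound is trivial.)

**4. Proof of Correctness of the Algorithm** Let $\Sigma$ be the sample covariance matrix of the hidden $x$'s. Then $B^2=A\Sigma A^T$. When $\Sigma$ is nonsingular, $R=B^{-1}A\Sigma^{1/2}$ is therefore exactly orthogonal, and Step 0 produces $z=R\Sigma^{-1/2}(x-\bar x)$.

**Lemma 3** *Let $\tau\le1/(4n)$ and $N\ge20(n+1)^mL\tau^{-2}$. With probability at least $0.95$, we have $\|\Sigma^{-1/2}-I\|=O(n\tau)$, and for $3\le j\le m$ the coefficients of the empirical form $K_j^z(u)$ are within $O((nL)^{O(m)}\tau)$ of those of $K_j^x(R^Tu)$.*

**Proof** By Hölder's inequality, each monomial of degree at most $m$ in $x$ has second moment at most $L$. By Chebyshev's inequality, all their sample means are within $\tau$ of their expectations with probability $0.95$. Then $\|\Sigma-I\|\le2n\tau$, and the empirical cumulants of $x$ have errors $O(L^{O(m)}\tau)$. The empirical form of $z$ is that of $x$ evaluated at $\Sigma^{-1/2}R^Tu$. Expanding this substitution costs a factor $n^{O(m)}$. □

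Fix such a sample. By (1), the matrix $M=\sum_j\theta_jM_j(u)$ built from $K_j^x(R^Tu)$ has eigenvectors $R_i$.

**Lemma 4** *Let $s=1/(100n^2)$. With probability at least $0.98$, any two eigenvalues of $M$ differ by at least $\Delta s^3$.*

**Proof** The $g_i=R_i^Tu$ are independent standard normals. The difference of eigenvalues $i$ and $i'$ is $\sum_j\theta_jc_j$, where
$$c_j=\kappa_j(x_i)g_i^{d-2}-\kappa_j(x_{i'})g_{i'}^{d-2}.$$
Choose $j$ with $|\kappa_j(x_i)|\ge\Delta$. Given $g_{i'}$, the event $|c_j|\le\Delta s^2$ confines $g_i$ or $g_i^2$ to an interval of length $2s^2$. So it has probability at most $2s$. Outside this event, the choice of $\theta_j$ makes the difference less than $\Delta s^3$ in absolute value with probability at most $s$. Now sum over the pairs. □

**Proof of Theorem 1** With probability at least $0.98$ we have $|u|^2\le50n$. The matrix in Step 2 is then within $O((nL)^{O(m)}\tau)$ of $M$. A perturbation of norm $e\le g/4$ moves the unit eigenvectors of a symmetric matrix with eigenvalue gaps at least $g$ by $O(e/g)$, up to sign. Hence
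$$\hat A^{-1}A=U^TR\Sigma^{-1/2}$$
is within $O((nL)^{O(m)}\tau/\Delta)$ of a signed permutation. Choose $\tau$ to make this at most $\varepsilon$. The three failure probabilities total less than $1/10$. □

**5. Proof that the Threshold is Exact** We must prescribe all the $k$-dimensional marginals of a distribution in two coordinate systems at once. We first show that these prescriptions are algebraically consistent, and then that a nonnegative density meets them.

Take $n$ as in Theorem 2. Write $p_j(t)=\sum_it_i^j$, and define the homogeneous ideals
$$\mathcal J_d=\{f(t)+g(Ht):f,g\in\mathcal I_d\}.$$
The main step uses the tensors of complete weight enumerators and their MacWilliams identity; see [10].

**Lemma 5** *For $1\le q\le k$, we have $p_{2q}(t)-p_{2q}(Ht)\in\mathcal J_{q+2}$.*

**Proof** Signed permutations preserve $p_{2q}$ and $\mathcal I_{q+2}$. All $4\times4$ Hadamard matrices are equivalent under signed permutations of rows and columns. So we may replace $H$ by the Walsh matrix $n^{-1/2}(-1)^{v\cdot w}$, indexed by $\mathbf F_2^\lambda$, where $n=2^\lambda$ and $\lambda\ge2q$.

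A tensor of order $2q$ is a real function $T$ on binary $\lambda\times2q$ matrices $X$. Its form is $\sum_XT(X)t_{X_1}\cdots t_{X_{2q}}$, where the $X_a$ are the columns. The orthogonal involution $F=H^{\otimes2q}$ acts on forms by $t\mapsto Ht$.

We consider only linear codes $C\subseteq\mathbf F_2^{2q}$ with $\mathbf 1\in C\cap C^\perp$. Let $T_C(X)$ indicate that every row of $X$ lies in $C$. Summing characters row by row gives
$$FT_C=n^{\dim C-q}\,T_{C^\perp}.\tag{2}$$
Let $E_C(X)$ indicate that the rows of $X$, together with $\mathbf 1$, span exactly $C$. The $E_C$ have disjoint supports, and are nonzero since $\lambda\ge2q$. Also $T_C=\sum_{D\subseteq C}E_D$. So the $T_C$ and the $E_C$ are two bases of one space, which $F$ preserves. We take orthogonal complements within this space.

Call two positions equivalent for $C$ if every word of $C$ agrees on them. Call $C$ *thin* if there are at most $q+1$ classes. Subcodes of thin codes are thin, so
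$$\mathcal U=\operatorname{span}\{E_C:C\text{ thin}\}=\operatorname{span}\{T_C:C\text{ thin}\}.$$
Tensors in $\mathcal U^\perp$ are supported on matrices with at least $q+2$ different columns, so their forms lie in $\mathcal I_{q+2}$. By (2), $\mathcal U\cap F\mathcal U$ is spanned by the $T_C$ with both $C$ and $C^\perp$ thin.

A thin code has dimension at most $q$. Otherwise it has $q+1$ classes and contains the indicator of each. As $\mathbf 1\in C^\perp$, each class then has even size, which is impossible with $2q$ positions. So if $C$ and $C^\perp$ are both thin, then $\dim C=q$ and $FT_C=T_{C^\perp}$.

Now let $T=T_{\{0,\mathbf 1\}}$, whose form is $p_{2q}$. We have $\langle T,T_C\rangle=n$ for every $C$. When $C$ and $C^\perp$ are thin, this gives
$$\langle T-FT,T_C\rangle=\langle T,T_C\rangle-\langle T,T_{C^\perp}\rangle=0.$$
Hence $T-FT\in(\mathcal U\cap F\mathcal U)^\perp=\mathcal U^\perp+F\mathcal U^\perp$. Passing to forms proves the lemma. □

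**Lemma 6** *The ideal $\mathcal J_{k+1}$ contains every form of degree $j>2k$. It contains $p_j(t)-p_j(Ht)$ for every $j\ge2k-2$.*

**Proof** For the first claim we use the uncertainty argument of Donoho and Stark [4]. Let $F=H^{\otimes j}$. Let $\mathcal U$ now consist of all tensors supported on the $j$-tuples with at most $k$ different entries. There are at most $n^kk^j$ such tuples. If $T,FT\in\mathcal U$, then
$$\|T\|_\infty\le n^{k-j/2}k^j\|FT\|_\infty\le(n^{k-j/2}k^j)^2\|T\|_\infty.$$
The factor is less than 1, since $j\ge2k+1$ and $n>k^{4k+2}$. So $\mathcal U\cap F\mathcal U=0$, and $\mathcal U^\perp+F\mathcal U^\perp$ contains every tensor.

For the second claim, Lemma 5 gives $j=2k-2$ and $j=2k$. For $j=2k-1$, differentiate the case $q=k$ in the direction $\mathbf 1$. Differentiation maps $\mathcal J_{k+2}$ into $\mathcal J_{k+1}$, and $H\mathbf 1=\mathbf 1$. □

Let $\gamma$ be the standard normal law on $\mathbf R^n$. Let $V\subseteq L^1(\gamma)$ be the span of the integrable functions of at most $k$ coordinates, and let $V'=\{f\circ H:f\in V\}$.

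**Lemma 7** *If $\mu$ is as in Theorem 2 and $f\in V\cap V'$, then $\int f\,d\mu^n=\int f\circ H\,d\mu^n$.*

**Proof** As a distribution, $f$ is killed by $Q(\partial)$ and by $Q(H\partial)$ for all $Q\in\mathcal I_{k+1}$. So it is killed by $Q(\partial)$ for all $Q\in\mathcal J_{k+1}$. By Lemma 6, its derivatives of order $2k+1$ vanish, and it is a polynomial. Taylor's formula then gives
$$\int f\,d\mu^n=\Big[\exp\Big(\sum_{j\ge2}\kappa_j(\mu)\,p_j(\partial)/j!\Big)f\Big](0).$$
The other integral is given by the same formula with $p_j(H\partial)$. Now $p_2(t)=p_2(Ht)$, and $\kappa_j(\mu)=0$ for $3\le j\le2k-3$. By Lemma 6, the two exponentials agree modulo $\mathcal J_{k+1}$ in every degree. □

**Lemma 8** *$V$, $V'$ and $V+V'$ are closed in $L^1(\gamma)$.*

**Proof** See Appendix.

**Proof of Theorem 2** Let $h=d\mu^n/d\gamma-1$, so that $\|h\|_\infty\le(1+\eta)^n-1$. Define a functional on $V+V'$ by
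$$\Lambda(f+g\circ H)=\int(f+g)h\,d\gamma,\qquad f,g\in V.$$
It is well defined: if $f+g\circ H=0$, then $f\in V\cap V'$ and $g=-f\circ H$, so the integral vanishes by Lemma 7 and the invariance of $\gamma$.

By Lemma 8 and the open mapping theorem, $\|\Lambda\|\le C\|h\|_\infty$, where $C$ depends only on $n$ and $k$. Choose $\eta$ so that this is at most 1. By the Hahn–Banach theorem, $\Lambda$ is integration against a function $w$ with $|w|\le1$.

Put $\rho=1+(w+w\circ H)/2$. Then $\rho\ge0$ and $\rho\circ H=\rho$. For every $f\in V$,
$$\int f\rho\,d\gamma=\int f\,d\gamma+\tfrac12\big(\Lambda(f)+\Lambda(f\circ H)\big)=\int f\,d\mu^n.$$
So $\rho\,d\gamma$ is an $H$-invariant probability law whose $k$-dimensional marginals are all $\mu^k$. □

**6. Proof of the Sample Bounds** For the lower bound, we start from an $H$-invariant vector that is nearly $k$-way independent, and repair it. The next lemma adapts the duality and hypercontractivity argument of O'Donnell and Zhao [12] to general product spaces. A family of laws on the spaces $\mathbf R^S$, $S\subseteq\{1,\dots,n\}$, $|S|\le k$, is *consistent* if it is closed under taking marginals.

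**Lemma 9** *Let $(1+a_S)\mu^S$, $|S|\le k$, be consistent probability laws with $\|a_S\|_\infty\le\delta$. Then they are the marginals of a signed measure $(1+G)\mu^n$ with $\|G\|_\infty=O(n^{k/2}\delta)$.*

**Proof** See Appendix.

**Lemma 10** *There is a law $\mu$ of order $m$, with finite $m^2$th moment, for which the following holds. Let $\xi'$ have law $\mu^n$. Obtain $\xi''$ by replacing entries of modulus above $\sqrt n$ by 0, and put $w=H\xi''$. For large $n$ there are consistent probability laws $(1+a_S)\mu^S$, $|S|\le k$, with $\|a_S\|_\infty=O(n^{1-m/2})$, whose convolutions with the laws of $w_S$ are $(\mu*N(0,1))^S$.*

**Proof** See Appendix.

**Proof of Theorem 3(a)** Lemmas 9 and 10 give a $G$ with $\|G\|_\infty^2=O(n^{k+2-m})=o(1)$. Let $\xi^*$ have law $(1+G)\mu^n$, independently of $\xi'$. Then $x=(\xi^*+H\xi'')/\sqrt2$ is $k$-way independent. Its coordinates have a fixed law $\nu$ of order $m$, namely $\mu*N(0,1)$ rescaled to variance 1.

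Compare $x$ with $x^0=(\xi+H\xi')/\sqrt2$, where $\xi$ is an independent copy of $\xi'$. The law of $x^0$ is $H$-invariant. By the $\chi^2$ bound for product measures, the total variation distance between $N$ samples of $x$ and $N$ samples of $x^0$ is at most
$$\tfrac12\sqrt{(1+\|G\|_\infty^2)^N-1}+O(Nn^{1-m^2/2}).$$
The last term accounts for truncation. The sum is at most $1/10$ if $N\le cn^{m-k-2}$ with $c$ small. The samples for $A=I$ and $A=H$ are then within $1/5$ of each other, so the two success probabilities total at most $6/5<4/3$. □

For the upper bound, let $N=\lceil n^{m/2+3}\rceil$. Let $\mathcal S$ consist of the sets $\{y:\pm X(y)^\alpha X'(y)^\beta>t\}$, where $X,X'$ are affine functions and $\alpha+\beta\le m$. Each is defined by a polynomial inequality of bounded degree in $O(n)$ parameters, so $\mathcal S$ has VC dimension $O(n)$ [6]. By the relative deviation inequalities of Vapnik and Chervonenkis [1, Section 5.1], with probability $9/10$ the true law $\mathcal P$ and the empirical law $\mathcal P_N$ satisfy
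$$\left|\sqrt{\mathcal P(S)}-\sqrt{\mathcal P_N(S)}\right|\le\sigma\quad\text{for all }S\in\mathcal S,\qquad\sigma^2=Cn^{-m/2-2}\log n.\tag{3}$$
The learner chooses any model $\hat Ax'+b'$ which meets the assumptions and whose law $\mathcal Q$ also satisfies (3). Put $M=\hat A^{-1}A$ and $\tau=n^{-m/4-1/2}\log n$. We may take $k=k(m)$.

**Lemma 11** *The entries of $M$ and $M^{-1}$ are $O(1)$. For $1\le\alpha,\beta\le k-1$ with $\alpha+\beta\le m$,*
$$\kappa_{\alpha+\beta}(x_i)M_{ji}^\beta=\kappa_{\alpha+\beta}(x'_j)(M^{-1})_{ij}^\alpha+O(\tau).$$

**Proof** See Appendix.

**Proof of Theorem 3(b)** Taking $\alpha=\beta=1$ gives $(M^{-1})_{ij}=M_{ji}+O(\tau)$. Since $n\tau\to0$, every row and column of $M$ has length $1+o(1)$.

Fix $i$, and let $\rho=M_{ji}$ be an entry of column $i$ of largest modulus. Then $|\rho|\ge1/(2\sqrt n)$. Choose $3\le d\le m$ with $|\kappa_d(x_i)|\ge\Delta$, and put $\alpha=\lceil d/2\rceil$, $\beta=\lfloor d/2\rfloor$. Apply Lemma 11 to $(\alpha,\beta)$ and to $(\alpha-1,\beta+1)$. Subtracting $\rho$ times the second equation from the first gives
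$$\kappa_d(x_i)\rho^\beta(1-\rho^2)=O(\tau).$$
Hence $|1-\rho^2|=O(\tau n^{m/4})=o(1)$. So each column of $M$ is within $o(1)$ of a signed coordinate vector. Different columns give different coordinates, since the rows have length $1+o(1)$. □

**7. Open Problems, Conclusion** The threshold $k(m)$ is exact for the class of laws of order $m$, and for each such law that is close enough to the normal. Remark 3 shows that it is also exact for the uniform law. We do not know whether it is exact for every law of order $m$ with a bounded density on an interval.

The learner of Theorem 3(b) is not efficient. Can $n^{m/2+O(1)}$ samples be achieved in polynomial time? It also remains to find the sample exponent when $k$ lies well above $k(m)$, where the two bounds of Theorem 3 move apart.

**References**

[1] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

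[2] J.-F. Cardoso. Source separation using higher order moments. In *Proceedings of ICASSP*, 1989.

[3] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[4] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49:906–931, 1989.

[5] A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. Manuscript of April 5, 1996; also in *Proceedings of FOCS*, 1996.

[6] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[7] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. In *Proceedings of STOC*, 2014. arXiv:1306.5825.

[8] D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Proceedings of ITCS*, 2013.

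[9] G. Mesters and P. Zwiernik. Non-independent components analysis. *Annals of Statistics*, 52, 2024. arXiv:2206.13668.

[10] G. Nebe, E. M. Rains and N. J. A. Sloane. The invariants of the Clifford groups. *Designs, Codes and Cryptography*, 24, 2001.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. In *Proceedings of RANDOM*, 2018. arXiv:1806.03569.

[13] Á. Ribot, A. Seigal and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

[14] S. Vempala and Y. Xiao. Structure from local optima: factoring distributions and learning subspace juntas. arXiv:1108.3329, 2011.

**Appendix**

We use the Hoeffding decomposition for a product measure. Let $E_S$ denote conditional expectation given $x_S$, and put $f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_Tf$. If $f$ depends only on $x_S$, then $f=\sum_{T\subseteq S}f_T$ and its other components vanish.

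**Proof of Lemma 8** The map $\Pi f=\sum_{|S|\le k}f_S$ is a bounded projection of $L^1(\gamma)$ onto $V$, and is a linear combination of the $E_S$ with $|S|\le k$. So $V$ is closed. Define $E'_T$ and $\Pi'$ in the same way from the coordinates of $Hx$; then $V'$ is closed too. Constants in this proof may depend on $n$.

It suffices to prove the following claim: if $f_l\in V$ and $f'_l\in V'$ are bounded sequences with $f_l-f'_l\to0$, then $f_l$ has a convergent subsequence. Indeed, if $(f,f')\mapsto f-f'$ did not have closed range, there would be such a sequence of pairs at distance 1 from its kernel. A subsequence would converge to a point of the kernel, which is a contradiction.

We first bound the mass far from the origin. Let $\Gamma$ be the cone of $x$ with $|x_{S^c}|\le|x|/10$ for some $|S|\le k$. Every submatrix of $H$ with at most $k$ rows and columns has norm at most $k/\sqrt n<1/2$. It follows that $\Gamma\cap H\Gamma=\{0\}$, since a unit vector in both cones would have projections onto the two corresponding subspaces with inner product at least $4/5$.

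Put $e(r)=\gamma\{|x|>r/10\}$. If $|x|>r$ and $x\notin\Gamma$, then $|x_{S^c}|>r/10$ for every $|S|\le k$. As $x_{S^c}$ is independent of $x_S$,
$$\int_{|x|>r,\ x\notin\Gamma}|E_Sf|\,d\gamma\le e(r)\|f\|_1.$$
Apply this to $f_l=\Pi f_l$ outside $\Gamma$, and its analogue to $f'_l$ outside $H\Gamma$. We obtain
$$\int_{|x|>r}|f_l|\,d\gamma\le Ce(r)+\|f_l-f'_l\|_1.$$
Also $f_l-\Pi\Pi'f_l=\Pi(I-\Pi')(f_l-f'_l)\to0$. Let $\chi_r$ denote multiplication by the indicator of $\{|x|\le r\}$. Then
$$\limsup_l\|f_l-\Pi\Pi'\chi_rf_l\|_1\le C'e(r).\tag{4}$$

Next we show that $\Pi\Pi'\chi_r$ is compact. For $|S|,|T|\le k$, let $\psi_v\in L^1(\gamma)$ be the conditional density of $x_S$ given $(Hx)_T=(Hv)_T$, relative to the standard normal. By the bound on submatrices, this conditional law is normal with a fixed nonsingular covariance matrix. Its mean is linear in $v$. So $v\mapsto\psi_v$ is continuous into $L^1(\gamma)$. Moreover
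$$E_SE'_T\chi_rf=\int_{|v|\le r}\psi_v\,f(v)\,d\gamma(v).$$
Thus the unit ball is mapped into the closed absolutely convex hull of a compact set, which is compact. Hence $\Pi\Pi'\chi_r$ is compact.

Since $e(r)\to0$, (4) now shows that $\{f_l\}$ is totally bounded. □

**Proof of Lemma 9** Work in $L^1(\mu^n)$, and let $f=\sum_{|S|\le k}f_S$. For $s\in[0,1]^n$, the operator
$$T_sf=\sum_S\Big(\prod_{i\in S}s_i\Big)f_S$$
is an average of conditional expectations, hence a contraction. Take all $s_i$ equal and interpolate at $k+1$ values. This shows that $g_j=\sum_{|S|=j}f_S$ has norm $O(\|f\|_1)$.

Next take $s_i=(1+\epsilon_i)/2$ with independent random signs $\epsilon_i$. For fixed $x$, $T_sg_j(x)$ is a polynomial of degree at most $j$ in the signs, with degree $j$ coefficients $2^{-j}f_S(x)$. Such a polynomial satisfies $\|\cdot\|_2\le e^j\|\cdot\|_1$ [11, Theorem 9.22]. Hence
$$\|g_j\|_1\ge(2e)^{-j}\int\Big(\sum_{|S|=j}f_S^2\Big)^{1/2}d\mu^n\ge(2e)^{-j}n^{-j/2}\sum_{|S|=j}\|f_S\|_1.$$
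So the functional $\Lambda(f)=\sum_{|S|\le k}\int f_Sa_S\,d\mu^S$ has norm $O(n^{k/2}\delta)$ on such $f$. If $f$ depends only on $x_S$, consistency gives $\Lambda(f)=\int fa_S\,d\mu^S$. Let $G$ represent a Hahn–Banach extension of $\Lambda$. □

**Proof of Lemma 10** Let $\omega(u)=(1+u^2)^{-m^2}$, and note that $\omega*\omega=O(\omega)$. Consider the probability densities that lie between two positive multiples of $\omega$ and have compactly supported Fourier transform. One example is a multiple of $\omega*(\sin u/u)^{2m^2}$. The class is closed under mixtures, translations and dilations.

The vectors of their first $m$ moments therefore form a convex set. Its closure contains the moment vector of every point mass, and so that of every law with $m$ moments. Perturbing the normal density by Legendre polynomials shows that the normal moment vector is interior to this closure. A convex set in $\mathbf R^m$ has the same interior as its closure. So the class contains a $\mu$ with mean 0, variance 1 and order exactly $m$. Let $\hat\mu$ be supported in $[-\Omega,\Omega]$.

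Put $\zeta=\xi''_1/\sqrt n$, so that $|\zeta|\le1$. Its moments of order below $m$ are within $O(n^{-m/2})$ of those of $N(0,1/n)$. For both laws, each absolute moment of order at least $m$ is $O(n^{-m/2})$. Let
$$\phi(t)=e^{t^2/(2n)}E(e^{it\zeta}).$$
By Taylor's theorem, $\phi-1$ and each of its derivatives are $O(n^{-m/2})$ on bounded intervals.

Let $t$ be supported on $S$, with entries in $[-2\Omega,2\Omega]$. Then $|\sqrt n(Ht)_j|\le2k\Omega$ for every $j$, and for large $n$,
$$E(e^{it^Tw})=\frac{e^{-|t|^2/2}}{\Phi_S(t)},\qquad\Phi_S(t)=\prod_{j=1}^n\phi\big(\sqrt n(Ht)_j\big)^{-1}.$$
Taking logarithms shows that $\Phi_S-1$ and each of its derivatives are $O(n^{1-m/2})$ on this cube, uniformly in $S$.

Multiply $\Phi_S-1$ by a fixed smooth even cutoff which is supported in the cube and equals 1 on $[-\Omega,\Omega]^S$. The result is the Fourier transform of a real function $g_S$. Integration by parts gives
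$$|g_S(u)|=O(n^{1-m/2})\prod_{i\in S}\omega(u_i).$$
Hence $\mu^S+\mu^S*g_S=(1+a_S)\mu^S$ with $\|a_S\|_\infty=O(n^{1-m/2})$. This is nonnegative for large $n$, and its Fourier transform is $\Phi_S(t)\prod_{i\in S}\hat\mu(t_i)$. Setting entries of $t$ to zero proves that these laws have mass 1 and are consistent. Multiplying by $E(e^{it^Tw})$ proves the convolution formula. □

**Proof of Lemma 11** Let $X=(A^{-1}(y-b))_i$ and $X'=(\hat A^{-1}(y-b'))_j$. By (3), for $S\in\mathcal S$,
$$\mathcal P(S)\le2\mathcal Q(S)+8\sigma^2,\qquad|\mathcal P(S)-\mathcal Q(S)|\le2\sigma\left(\sqrt{\mathcal P(S)}+\sqrt{\mathcal Q(S)}\right).\tag{5}$$
Every statement below also holds with the two models exchanged.

Under $\mathcal P$, we have $X=x_i$ and $X'=\sum_lM_{jl}x_l+c$ for a constant $c$. Since $k\ge4$, $E_{\mathcal P}X'^4=O((E_{\mathcal P}X'^2)^2)$. By the Paley–Zygmund inequality, $X'^2$ exceeds half its mean with probability bounded away from zero. But (5) gives $\mathcal P(|X'|>t)\le2t^{-2}+16\sigma^2$. So $E_{\mathcal P}X'^2=O(1)$. Thus $c$ and the length of row $j$ of $M$ are $O(1)$, and the $L^{m^2}(\mathcal P)$ norm of $X'$ is $O(\sqrt n)$.

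Let $Y=X^\alpha X'^\beta$, where $0\le\alpha,\beta\le k-1$ and $\alpha+\beta\le m$. Under either law, for $t\ge1$,
$$\Pr(|Y|>t)=O(t^{-m}+\sigma^2)\qquad\text{and}\qquad\Pr(|Y|>t)=O(n^{m(k-1)/2}t^{-m}).$$
The first bound follows from (5), because $|X|$ or $|X'|$ must exceed $t^{1/m}$. The second follows from Hölder's and Markov's inequalities.

Write $E(Y)$ as an integral of tail probabilities. Use (5) and the first bound up to $T=n^{(k-1)/2}\sigma^{-2/m}$, and the second bound beyond $T$. This gives
$$|E_{\mathcal P}Y-E_{\mathcal Q}Y|=O\big(\sigma+n^{(k-1)/2}\sigma^{2-2/m}\big)=O(\tau),$$
where we used $k-1\le m/2+1$ and $m\ge4$.

Under $\mathcal P$, each monomial in the expansion of $Y$ involves at most $k$ of the $x_l$. So these moments, and the corresponding joint cumulants, are the same as if $x$ were fully independent. For $\alpha+\beta\ge2$, the joint cumulant of $\alpha$ copies of $X$ and $\beta$ copies of $X'$ is therefore $\kappa_{\alpha+\beta}(x_i)M_{ji}^\beta$ if $\alpha\ge1$, and $\sum_l\kappa_\beta(x_l)M_{jl}^\beta$ if $\alpha=0$.

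All these cumulants are $O(1)$, and hence so are the moments. Cumulants are fixed polynomials in the moments, so they too differ by $O(\tau)$ between $\mathcal P$ and $\mathcal Q$. Computing the same cumulant under $\mathcal Q$ gives the stated equation. □
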